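\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sat}{sat}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{A sharp Lipschitz threshold for data-driven control of high-order feedback linearizable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how steep an unknown nonlinearity can be before data-driven control of a discrete-time feedback linearizable system suffers from the curse of dimensionality. The system has $n$ states and is in normal form. Its input gain differs from the identity by less than one, and all partial derivatives of the nonlinearity with respect to the state are bounded by $K/n$. The threshold is $K=2$, twice the small-gain bound. For a bounded nonlinearity and $K<2$, a multi-step scheme that uses only noisy outputs meets any tolerance $\delta$ above a multiple of the noise level at all but $O(d\log(1/\delta))$ time steps, where $d$ is the largest relative degree. The constants do not depend on $n$ if the ratio of $d$ to the mean relative degree is bounded. For $K>2$, every deterministic controller needs exponentially many steps or offline samples in the worst case. For single-input systems with measured state and an unbounded, input-independent nonlinearity, we show that the critical Lipschitz constant for global stabilization is $(2+o(1))/n$ in the $1$-norm. This solves the high-order version of the feedback capability problem of Xie and Guo asymptotically.
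\end{abstract}

\section{Introduction}
In \cite{AlsaltiReport,AlsaltiMPC}, Alsalti et al.\ proposed a data-driven predictive controller for discrete-time full-state feedback linearizable systems, based on the representation in \cite{AlsaltiTAC}. They approximate the unknown nonlinearity by basis functions with a uniform error $\varepsilon^*$. Their practical stability result requires $\varepsilon^*$ and the noise to be sufficiently small, and the residual set grows with $\varepsilon^*$. Recent guarantees for input-output surrogate models \cite{Bold26} and approximate Koopman embeddings \cite{Taghieh26} also rest on bounds on the model error. For a Lipschitz nonlinearity of $n$ states, however, a small uniform error requires exponentially many basis functions (Remark~\ref{rem:size}). We ask when this exponential cost belongs to the control problem itself.

The closest earlier work concerns the capability of feedback. Consider
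\begin{equation}\label{eq:ZG}
y_{t+1}=f(y_t,\dots,y_{t-n+1})+u_t+\zeta_t,\qquad |f(x)-f(x')|\le L\norm{x-x'}_1,
\end{equation}
with $f$ unknown and $\zeta$ bounded. For $n=1$, Xie and Guo \cite{XieGuo} proved that one feedback law stabilizes all such systems if and only if $L<3/2+\sqrt2$. For general $n$, Zhang and Guo \cite{ZhangGuo} proved impossibility if $L+\frac12\ge(1+\frac1n)(nL)^{1/(n+1)}$ and $nL>1$, which requires $L>1/2$; see also \cite{Ma08} and the survey \cite{Guo20}. The small-gain condition $L<1/n$ is sufficient. To our knowledge, even the order in $n$ of the critical constant has remained open.

We write the Lipschitz constant in the $1$-norm as $K/n$ and show that both questions have the answer $K=2$.
\begin{itemize}
\item Let the nonlinearity be bounded, but not necessarily small, and let the input gain differ from the identity by less than one. If $K<2$, an output feedback scheme without offline data removes the effect of the nonlinearity down to a multiple of the noise level. When the relative degrees are comparable, the number of steps spent outside a given tolerance is at most proportional to the largest of them (Theorem~\ref{thm:output}).
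\item If $K>2$, every deterministic controller needs exponentially many steps or offline samples for some bounded nonlinearity, even with exact state measurements (Theorem~\ref{thm:slow}).
\item Let the nonlinearity be unbounded and independent of the input, and let the state be measured. If $K<2$ and the mean relative degree is large, a simple controller achieves global practical exponential stability (Theorem~\ref{thm:state}). If $K>2$ and $n$ is large, no deterministic controller keeps all single-input plants bounded (Theorem~\ref{thm:unstable}). The critical constant of \eqref{eq:ZG} is therefore $(2+o(1))/n$ (Corollary~\ref{cor:ZG}).
\end{itemize}
We do not settle the case $K=2$ or the exact critical constant for a fixed $n\ge2$.

Several ingredients are borrowed. The input update and the weighted norm in Section~\ref{sec:scheme} come from iterative learning control \cite{Arimoto84}. The estimator in Section~\ref{sec:state} is the central Lipschitz interpolant \cite{Milanese04}, used for adaptive control in \cite{Calliess20}. Counting violations of a tolerance follows \cite{Ho21}. Using nearest neighbors for control and building an unfavorable nonlinearity along the closed-loop trajectory follow \cite{XieGuo}. Our use of Ramsey's theorem to equalize distances is familiar from measures of noncompactness \cite{Ayerbe97}. The new observation is that Plotkin's bound on binary codes \cite{Plotkin60} limits how long a plant can keep producing states that are far from all earlier ones. This is where the number two comes from.

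\section{Notation}
We write $\mathbb{Z}_{[a,b]}$ for the integers from $a$ to $b$, $\mathbf{z}_{[a,b]}$ for the stacked samples $\mathbf z_a,\dots,\mathbf z_b$, and $\#$ for cardinality. The $\infty$-norm of a vector is $|\cdot|$. For $\Xi\in\mathbb{R}^n$, we use the averaged $1$-norm
\begin{equation*}
\norm{\Xi}\coloneqq\tfrac1n\norm{\Xi}_1\le|\Xi|.
\end{equation*}
The projection of $\mathbb{R}$ onto $[-1,1]$ is denoted by $\sat$. We use three classical results.
\begin{itemize}
\item[(F1)] A real function that is $K$-Lipschitz on a subset of a metric space has a $K$-Lipschitz extension to the whole space \cite{McShane34}. A bound on its absolute value can be retained by truncation.
\item[(F2)] If $S_0=0,S_1,\dots,S_n$ is a martingale with increments in $[-1,1]$, then $\mathbb{P}(\max_jS_j\ge x)\le\e^{-x^2/(2n)}$ for $x>0$ \cite{Hoeffding63,Azuma67}.
\item[(F3)] For all positive integers $M$ and $Q$ there is an integer $N_0$ with the following property. If the pairs of an $N_0$-element set are divided into $Q$ classes, then some $M$-element subset has all its pairs in one class \cite{Ramsey30}.
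\end{itemize}

\section{Preliminaries}
Consider a system with $m$ inputs and $m$ outputs whose relative degrees $d_1,\dots,d_m\ge1$ add up to the state dimension $n$. Its normal form \cite{Monaco87,AlsaltiTAC} has the state
\begin{equation*}
\Xi_k=\begin{bmatrix}y_{1,[k,k+d_1-1]}^\top&\dots&y_{m,[k,k+d_m-1]}^\top\end{bmatrix}^\top
\end{equation*}
and is driven by a synthetic input $\bv_k=\Phi(\bu_k,\Xi_k)$. We write $\Phi(\bu,\Xi)=\bu+\phi(\bu,\Xi)$ and include a disturbance and output noise:
\begin{equation}\label{eq:sys}
y_{i,k+d_i}=v_{i,k},\qquad \bv_k=\bu_k+\phi(\bu_k,\Xi_k)+\zeta_k,\qquad \tilde{\by}_k=\by_k+\mathbf{w}_k,
\end{equation}
where $|\zeta_k|,|\mathbf{w}_k|\le w^*$. A tilde marks a quantity formed from $\tilde{\by}$ in place of $\by$. In the terminology of \cite{AlsaltiReport}, $\phi$ is the approximation error of the nominal model $\bv=\bu$.

\begin{assumption}\label{as:lip}
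The unknown function $\phi$ satisfies $\phi(0,0)=0$ and, for known $K>0$ and $\beta\in[0,1)$,
\begin{equation*}
|\phi(\bu,\Xi)-\phi(\bu',\Xi')|\le\beta|\bu-\bu'|+K\norm{\Xi-\Xi'}\qquad\text{for all }\bu,\bu',\Xi,\Xi'.
\end{equation*}
\end{assumption}

For differentiable $\phi$, the condition on $\Xi$ says that each entry of $\partial\phi/\partial\Xi$ is at most $K/n$ in absolute value. The next assumption is imposed only where stated.

\begin{assumption}\label{as:bdd}
There is an $\varepsilon^*>0$ such that $|\phi(\bu,\Xi)|\le\varepsilon^*$ for all $\bu,\Xi$.
\end{assumption}

Our controllers need neither $\varepsilon^*$ nor $w^*$. An \emph{output feedback} computes $\bu_k$ from $\tilde{\by}_0,\dots,\tilde{\by}_k$, and a \emph{state feedback} computes it from $\tilde\Xi_0,\dots,\tilde\Xi_k$. All feedback laws are deterministic, but they may be time-varying and discontinuous.

\begin{remark}
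Suppose that $\Phi(\bu,\Xi)=\Phi_0(\bu,\Xi)+\phi(\Xi)$, where the nominal model $\Phi_0$ is known, surjective in $\bu$, and $K_0$-Lipschitz in $\Xi$ for every $\bu$. Under state feedback, solving $\Phi_0(\bu_k,\tilde\Xi_k)=\bu_k'$ gives \eqref{eq:sys} with the input $\bu'$ and the disturbance bound $(1+K_0)w^*$. Then $K$ measures only the mismatch. This reduction is not available under output feedback.
\end{remark}

\begin{remark}\label{rem:size}
For $K>1$, the class contains plants with an unstable origin, such as $\phi_i=\varepsilon^*\sat(K\mathbf{1}^\top\Xi/(n\varepsilon^*))$. It is also hard to approximate for every $K\le2$. By (F2) and greedy selection, the cube $[-\varepsilon^*,\varepsilon^*]^n$ has at least $\e^{n/8}$ vertices at mutual distance at least $\varepsilon^*/2$ in $\norm{\cdot}$. By (F1), every assignment of the values $\pm K\varepsilon^*/4$ to them extends to an admissible $\phi_i$. A proper subspace cannot realize all sign patterns. Hence any set of basis functions that approximates the whole class on this cube with error below $K\varepsilon^*/4$ has at least $\e^{n/8}$ elements.
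\end{remark}

Let $d\coloneqq\max_id_i$ and fix a number $\nu\ge md/n$. Then $\nu\ge1$, and $\nu=1$ is allowed for equal relative degrees. We denote the entries of $\Xi_0$ by $v_{i,k}\coloneqq y_{i,k+d_i}$ for $-d_i\le k<0$. If $\Delta$ denotes the difference of two trajectories, then
\begin{equation}\label{eq:window}
\norm{\Delta\Xi_k}=\frac1n\sum_{i=1}^m\sum_{l=1}^{d_i}|\Delta v_{i,k-l}|,\qquad
\norm{\Delta\Xi_{k+1}}\le\norm{\Delta\Xi_k}+\frac{\nu}{d}|\Delta\bv_k|.
\end{equation}
Suppose that $K\le2$ and that the two trajectories have the same input, but possibly different disturbances. Assumption~\ref{as:lip} and \eqref{eq:window} then give
\begin{equation}\label{eq:growth}
|\Delta\bv_k|\le2(\norm{\Delta\Xi_k}+w^*),\qquad
\norm{\Delta\Xi_k}+w^*\le\e^{2\nu k/d}(\norm{\Delta\Xi_0}+w^*).
\end{equation}
We also need the counting argument behind Plotkin's bound \cite{Plotkin60}.

\begin{lemma}\label{lem:plotkin}
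If $M\ge2$ real numbers lie in an interval of length $D$, then the mean of their pairwise distances is at most $\frac{M}{2(M-1)}D$.
\end{lemma}
\begin{proof}
Each point of the interval lies strictly between at most $M^2/4$ of the pairs. By integration, the distances add up to at most $DM^2/4$. There are $M(M-1)/2$ pairs.
\end{proof}

\section{Robust multi-step output feedback scheme}\label{sec:scheme}
The scheme alternates between waiting and steering. Let $J\ge2$ be an integer, to be fixed in Theorem~\ref{thm:output}, and let $\tau\coloneqq(J+2)d$. Episode $j\ge1$ consists of the times $\mathbb{Z}_{[(j-1)\tau,j\tau-1]}$. In this episode, the input is zero before the time $t_j\coloneqq j\tau-d$, and the last $d$ inputs aim to steer the state to the origin. We define
\begin{equation*}
z_j\coloneqq\Xi_{t_j-d},\qquad U^j\coloneqq\bu_{[t_j,t_j+d-1]},\qquad V^j\coloneqq\bv_{[t_j,t_j+d-1]}.
\end{equation*}
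The zero trajectory serves as a fictitious episode $0$, with $z_0=\tilde z_0=0$ and $U^0=V^0=\tilde V^0=0$. Set
\begin{equation*}
\lambda\coloneqq\frac{8\nu}{1-\beta},\qquad q\coloneqq\frac{1+3\beta}{3+\beta}<1,\qquad\kappa\coloneqq3\e^{2\nu},\qquad
\norm{\bv_{[0,d-1]}}_\lambda\coloneqq\max_{0\le k<d}\e^{-\lambda k/d}|\bv_k|.
\end{equation*}
At time $t_j$, the controller computes and applies
\begin{subequations}\label{eq:scheme}
\begin{align}
a^*&\in\argmin_{a\in\mathbb{Z}_{[0,j-1]}}\ q\norm{\tilde V^a}_\lambda+\kappa\norm{\tilde z_j-\tilde z_a},\label{eq:select}\\
U^j&=U^{a^*}-\tilde V^{a^*}.\label{eq:update}
\end{align}
\end{subequations}
This is an output feedback: $\tilde z_j$ involves outputs up to time $t_j-1$, and $\tilde V^a$ involves outputs up to time $t_a+2d-1<t_j$. Problem \eqref{eq:select} is a finite search. Up to noise terms, its cost bounds the response to the input \eqref{eq:update}, as the next lemma shows.

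The analysis has three parts. Lemma~\ref{lem:ilc} shows that the scheme improves on any earlier episode whose state $z_a$ is close to $z_j$. Section~\ref{sec:packing} shows that waiting makes such close encounters frequent. Section~\ref{sec:output} combines the two facts.

\begin{lemma}\label{lem:ilc}
Let Assumption~\ref{as:lip} hold with $K\le2$, and let $\rho_j\coloneqq\norm{V^j}_\lambda$. Then
\begin{equation}\label{eq:ilc}
\rho_j\le q\rho_a+\kappa\norm{z_j-z_a}+8\kappa w^*\qquad\text{for all }0\le a<j.
\end{equation}
\end{lemma}
\begin{proof}
In episodes $j$ and $a^*$, count time from the start of steering, and mark the signals of episode $a^*$ by a prime. For $0\le k<d$, \eqref{eq:sys} and \eqref{eq:update} yield
\begin{equation*}
\bv_k=\phi(\bu_k,\Xi_k)-\phi(\bu_k',\Xi_k')+\zeta_k-\zeta_k'+\bv_k'-\tilde{\bv}_k',\qquad|\bu_k-\bu_k'|\le|\bv_k'|+w^*.
\end{equation*}
By Assumption~\ref{as:lip} and \eqref{eq:window},
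\begin{equation*}
|\bv_k|\le\beta|\bv_k'|+2\norm{\Xi_0-\Xi_0'}+\frac{2\nu}{d}\sum_{s=0}^{k-1}(|\bv_s|+|\bv_s'|)+4w^*.
\end{equation*}
Both inputs vanish on the $d$ steps before steering, so \eqref{eq:growth} gives $\norm{\Xi_0-\Xi_0'}\le\e^{2\nu}(\norm{z_j-z_{a^*}}+w^*)$. Since $\frac1d\sum_{s=0}^{k-1}\e^{\lambda s/d}\le\e^{\lambda k/d}/\lambda$, we obtain
\begin{equation*}
\rho_j\le\beta\rho_{a^*}+\frac{1-\beta}{4}(\rho_j+\rho_{a^*})+2\e^{2\nu}(\norm{z_j-z_{a^*}}+w^*)+4w^*.
\end{equation*}
Solving for $\rho_j$ gives $\rho_j\le q\rho_{a^*}+\kappa\norm{z_j-z_{a^*}}+2\kappa w^*$. Each cost in \eqref{eq:select} differs from its noise-free counterpart by at most $3\kappa w^*$. The optimality of $a^*$ now implies \eqref{eq:ilc}.
\end{proof}

\section{Free responses: Proof of a dimension-free packing bound}\label{sec:packing}
A ball in $\mathbb{R}^n$ contains exponentially many well-separated points, so Lemma~\ref{lem:ilc} alone would allow exponentially many unsuccessful episodes. For $K>1$, moreover, two free responses can move apart. We now show that for $K<2$, a large number of free responses cannot all stay apart.

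\begin{lemma}\label{lem:packing}
Let Assumption~\ref{as:lip} hold with $K<2$, and let $\eta\in(0,1)$. There are integers $J\ge2$, $N_0\ge2$ and a number $\gamma\in(0,\eta)$, depending only on $K,\nu,\eta$, with the following property. Let $R>0$ and $w^*\le\gamma R$. Among any $N_0$ trajectories of \eqref{eq:sys} with $\norm{\Xi_0}\le R$ and $\bu_{[0,Jd-1]}=0$, there are two for which $\norm{\Delta\Xi_{Jd}}\le\eta R$.
\end{lemma}
\begin{proof}
Choose $M\ge2$, then $J\ge2$, and then $\gamma$ such that
\begin{equation*}
\theta\coloneqq\frac{KM}{2(M-1)}<1,\qquad3\e^{4\nu}\theta^{J-1}\le\frac\eta2,\qquad\gamma\coloneqq\frac{\eta(1-\theta)}{6}.
\end{equation*}
For two trajectories $a$ and $b$, let $r_k^{ab}\coloneqq\norm{\Xi_k^a-\Xi_k^b}/R$. By \eqref{eq:growth}, we have $r_k^{ab}\le3\e^{2\nu k/d}$ for $k\le Jd$ and $|\bv_k^a-\bv_k^b|\le6\e^{2\nu J}R$ for $0\le k<Jd$. The identity in \eqref{eq:window} therefore gives
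\begin{equation*}
|r_{k+1}^{ab}-r_k^{ab}|\le6\nu\e^{2\nu J}/d,\qquad d\le k<Jd.
\end{equation*}
Regard $r^{ab}$ as a function of $k/d\in[1,J]$ by linear interpolation. Its values and its Lipschitz constant are bounded in terms of $\nu$ and $J$. By the Arzel\`a--Ascoli theorem, all functions with these bounds can be divided into $Q=Q(\nu,J,\gamma)$ classes of diameter at most $\gamma$ in the supremum norm. Let $N_0$ be given by (F3) for $M$ and $Q$. Then there are $M$ trajectories whose pairs all belong to one class.

Let $\bar r_k$ be the mean of $r_k^{ab}$ over these pairs. For $d\le k<Jd$, each pair satisfies $r_k^{ab}\le\bar r_k+\gamma$. By Assumption~\ref{as:lip}, for each $i$, the $M$ numbers $v_{i,k}^a/R$ lie in an interval of length $K(\bar r_k+\gamma)+2\gamma$. By Lemma~\ref{lem:plotkin}, their mean pairwise distance is at most $\theta\bar r_k+3\gamma$. Averaging the identity in \eqref{eq:window} over the pairs yields
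\begin{equation*}
\bar r_k\le\theta\max_{k-d\le s<k}\bar r_s+3\gamma,\qquad2d\le k\le Jd.
\end{equation*}
Since $\bar r_k\le3\e^{4\nu}$ for $d\le k<2d$, induction gives
\begin{equation*}
\bar r_k\le3\e^{4\nu}\theta^{\lfloor k/d\rfloor-1}+\frac{3\gamma}{1-\theta},\qquad d\le k\le Jd.
\end{equation*}
In particular, $\bar r_{Jd}\le\eta$, so some pair satisfies $r_{Jd}^{ab}\le\eta$.
\end{proof}

\section{Practical convergence under output feedback}\label{sec:output}
We now bound the total time that the closed loop spends outside a given neighborhood of the origin.

\begin{theorem}\label{thm:output}
Let Assumptions~\ref{as:lip} and \ref{as:bdd} hold with $K<2$. There are $J$ and $C$, depending only on $K,\beta,\nu$, such that the following holds for \eqref{eq:sys} under the scheme \eqref{eq:scheme}. For every initial state and all admissible disturbances and noise, $|\bu_k|\le\varepsilon^*+2w^*$ and $|\bv_k|\le2\varepsilon^*+3w^*$ for all $k\ge0$. Moreover, for every $\delta>0$ with $\delta\ge Cw^*$,
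\begin{equation}\label{eq:count}
\#\{k\ge0:|\Xi_k|>\delta\}\le C\,d\,\ln\Big(2+\frac{\varepsilon^*}{\delta}\Big).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:update}, every nonzero input equals $\bu_s-\tilde{\bv}_s$ for some earlier time $s$. This gives the bounds on $\bu_k$ and $\bv_k$. In particular, $\rho_j\le\bar\rho\coloneqq2\varepsilon^*+3w^*$.

Take $J,N_0,\gamma$ from Lemma~\ref{lem:packing} with $\eta\coloneqq(1-q)/(8\kappa\e^\lambda)$. This choice is not circular, because $\eta$ does not depend on $J$. Put
\begin{equation*}
c_1\coloneqq2\e^{\lambda+2\nu(J+1)},\qquad c_2\coloneqq\kappa(c_1+8),\qquad\delta_0\coloneqq\delta/(2c_1).
\end{equation*}
We take $C\ge2c_1/\gamma$, so that $w^*\le\gamma\delta_0\le\delta_0$.

Episode $j\ge2$ starts from a state with $\norm{\Xi}\le\e^\lambda\rho_{j-1}$. Comparing with the zero trajectory in \eqref{eq:growth}, we find that during its waiting phase
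\begin{equation}\label{eq:wait}
\max\{\norm{\Xi_k},|\bv_k|\}\le c_1(\rho_{j-1}+w^*).
\end{equation}
Hence \eqref{eq:ilc} with $a=0$ gives
\begin{equation}\label{eq:up}
\rho_j\le c_2(\rho_{j-1}+w^*).
\end{equation}
Call episode $j\ge2$ a \emph{failure} if $\rho_j>\max\{\delta_0,\rho_{j-1}/2\}$. We first count the failures.

Let $\mu\coloneqq(1+q)/2$, fix $S>\delta_0$, and consider the failures with $\rho_j\in(\mu S,S]$. Each starts from a state with $\norm{\Xi}\le R\coloneqq2\e^\lambda S$, and $w^*\le\gamma R$. Furthermore, $8\kappa w^*\le8\kappa\eta S\le(1-q)S/4$. For two such failures $a<j$, inequality \eqref{eq:ilc} gives
\begin{equation*}
\kappa\norm{z_j-z_a}>(\mu-q)S-8\kappa w^*\ge\frac{1-q}{4}S=\kappa\eta R.
\end{equation*}
The state $z_j$ is reached after $Jd$ steps with zero input. By Lemma~\ref{lem:packing}, there are fewer than $N_0$ such failures. We apply this to those $S\in\{\bar\rho,\mu\bar\rho,\mu^2\bar\rho,\dots\}$ that exceed $\delta_0$. With $H\coloneqq\log_2\max\{1,\bar\rho/\delta_0\}$, the total number $N_f$ of failures satisfies
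\begin{equation*}
N_f\le N_0\Big(1+\frac{H}{\log_2(1/\mu)}\Big).
\end{equation*}

Next, let $\psi_j\coloneqq\log_2\max\{1,\rho_j/\delta_0\}\in[0,H]$. For $j\ge2$ there are three cases:
\begin{itemize}
\item If $\rho_j\le\delta_0$, then $\psi_j\le\psi_{j-1}$.
\item If $j$ is a failure, then $\psi_j\le\psi_{j-1}+\log_2(2c_2)$ by \eqref{eq:up}.
\item Otherwise $\delta_0<\rho_j\le\rho_{j-1}/2$, and $\psi_j\le\psi_{j-1}-1$.
\end{itemize}
The third case can occur at most $H+N_f\log_2(2c_2)$ times. Thus at most $c_3(1+H)$ episodes have $\rho_j>\delta_0$, where $c_3$ depends only on $K,\beta,\nu$.

If $j\ge2$ and $\rho_{j-1},\rho_j\le\delta_0$, then $|\bv_k|\le\delta$ throughout episode $j$, by \eqref{eq:wait} and the definition of $\rho_j$. At most $1+2c_3(1+H)$ episodes remain. Since $\bv_k$ appears only in $\Xi_{k+1},\dots,\Xi_{k+d}$, each of them accounts for at most $\tau+d=(J+3)d$ times with $|\Xi_k|>\delta$. The initial state accounts for at most $d$ more. Finally, $H\le\log_2(3+4c_1\varepsilon^*/\delta)$, which proves \eqref{eq:count} after enlarging $C$.
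\end{proof}

\begin{remark}
Theorem~\ref{thm:output} implies $\limsup_{k\to\infty}|\Xi_k|\le Cw^*$. In contrast to \cite{AlsaltiReport}, the bound $\varepsilon^*$ need not be small and does not enter the residual set. Note that \eqref{eq:count} bounds the number of excursions, not the time of the last one. The constant $C$ comes from Ramsey's theorem and is very large. What matters here is that it does not grow with $n$.
\end{remark}

\section{Practical exponential stability under state feedback}\label{sec:state}
Without Assumption~\ref{as:bdd}, the state could escape to infinity while the controller learns. In this section, we exclude this under state feedback, with explicit constants. Let $\beta=0$, so that $\phi=\phi(\Xi)$. At time $k$, the samples $p_{i,s}\coloneqq\tilde v_{i,s}-u_{i,s}$ with $0\le s<k$ are available. We add the fictitious sample $\Xi_{-1}=\tilde\Xi_{-1}=0$, $p_{i,-1}=0$, and apply
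\begin{equation}\label{eq:central}
u_{i,k}=-\frac12\min_{-1\le s<k}\Big(p_{i,s}+K\norm{\tilde\Xi_k-\tilde\Xi_s}\Big)-\frac12\max_{-1\le s<k}\Big(p_{i,s}-K\norm{\tilde\Xi_k-\tilde\Xi_s}\Big).
\end{equation}

\begin{theorem}\label{thm:state}
Let Assumption~\ref{as:lip} hold with $\beta=0$ and $K\le2-66\sqrt{m/n}$. Then, for every initial state and all admissible disturbances and noise, the closed loop \eqref{eq:sys}, \eqref{eq:central} satisfies
\begin{equation}\label{eq:iss}
|y_{i,k+d_i}|\le\max\left\{2\Big(1-\frac{2-K}{12}\Big)^{\lfloor k/d\rfloor}|\Xi_0|,\ \frac{168}{2-K}\,w^*\right\}
\end{equation}
for all $k\ge0$ and $i\in\mathbb{Z}_{[1,m]}$.
\end{theorem}
\begin{proof}
Let $\eta\coloneqq(2-K)/12<1/6$ and $\theta\coloneqq1-\eta$. Then $K/2=1-6\eta$ and $n/m\ge30/\eta^2$.

\emph{Step 1: Estimation error.} Let $\overline\phi$ and $\underline\phi$ be the minimum and the maximum in \eqref{eq:central}, evaluated with $\phi_i(\Xi_s)$ and the true states in place of the measurements. Each differs from its measured version by at most $(2+2K)w^*\le6w^*$. For every $s<k$, both $\overline\phi-\phi_i(\Xi_k)$ and $\phi_i(\Xi_k)-\underline\phi$ lie between $0$ and $|\phi_i(\Xi_k)-\phi_i(\Xi_s)|+K\norm{\Xi_k-\Xi_s}$. The error of the midpoint is half the difference of these two numbers. Hence
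\begin{equation}\label{eq:half}
|v_{i,k}|\le\frac12|\phi_i(\Xi_k)-\phi_i(\Xi_s)|+\frac K2\norm{\Xi_k-\Xi_s}+7w^*,\qquad-1\le s<k.
\end{equation}

\emph{Step 2: Large errors are rare.} Fix $h>0$ with $\eta h\ge7w^*$. Let $\hat\Xi_k$ be the entrywise projection of $\Xi_k$ onto $[-h,h]^n$, and let $D_k(h)\coloneqq\norm{\Xi_k-\hat\Xi_k}$. Call $k\ge0$ \emph{regular} if $D_k(h)\le\eta h$. For regular $k$ we have $\norm{\Xi_k}\le(1+\eta)h$. Using \eqref{eq:half} with $s=-1$, we get
\begin{equation}\label{eq:2h}
|\phi_i(\Xi_k)|\le2h,\qquad|v_{i,k}|\le K(1+\eta)h+\eta h\le2h.
\end{equation}
Fix $i$. For $\xi>0$, let $P(\xi)$ be the number of regular times with
\begin{equation*}
|v_{i,k}|>(K/2+3\eta+2\xi)h.
\end{equation*}
By \eqref{eq:2h}, $P(\xi)=0$ for $\xi>1$. For $\xi\le1$, divide $[-2h,2h]$ into at most $3/\xi$ intervals of length at most $2\xi h$. Group the counted times according to the interval that contains $\phi_i(\Xi_k)$. For $s<k$ in one group, \eqref{eq:half} gives
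\begin{equation*}
(K/2+3\eta+2\xi)h<\xi h+\frac K2\big(\norm{\hat\Xi_k-\hat\Xi_s}+2\eta h\big)+\eta h,
\end{equation*}
and therefore $\norm{\hat\Xi_k-\hat\Xi_s}>(1+\xi)h$. By Lemma~\ref{lem:plotkin}, applied to each coordinate, any $M\ge2$ points of $[-h,h]^n$ have mean pairwise distance at most $hM/(M-1)$. A group thus has at most $1+1/\xi\le2/\xi$ elements, and $P(\xi)\le6/\xi^2$. Since $K/2+5\eta=\theta$,
\begin{equation*}
\sum_{k\text{ regular}}\max\{|v_{i,k}|-\theta h,0\}=2h\int_\eta^\infty P(\xi)\,\mathrm{d}\xi\le\frac{12h}{\eta}.
\end{equation*}
Summing over $i$ and using $m/n\le\eta^2/30$ and $\theta>5/6$, we obtain
\begin{equation}\label{eq:excess}
\frac1n\sum_{i=1}^m\sum_{k\text{ regular}}\max\{|v_{i,k}|-\theta h,0\}\le\frac25\eta h\le\frac12\eta\theta h.
\end{equation}

\emph{Step 3: Contraction.} Suppose that $D_{k_0}(h)\le\eta h/2$. For $k>k_0$, each entry of $\Xi_k$ is either an entry of $\Xi_{k_0}$ or some $v_{i,s}$ with $k_0\le s<k$. If all these times $s$ are regular, \eqref{eq:excess} gives $D_k(h)\le\eta h$. By induction, every $k\ge k_0$ is regular, and $|\bv_k|\le2h$ by \eqref{eq:2h}. The state $\Xi_{k_0+d}$ contains no entry of $\Xi_{k_0}$, so \eqref{eq:excess} also gives $D_{k_0+d}(\theta h)\le\eta\theta h/2$.

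We may assume $w^*>0$, since the case $w^*=0$ follows by letting the bound tend to zero. Let $h_j\coloneqq\max\{\theta^j|\Xi_0|,7w^*/\eta\}$. Then $D_0(h_0)=0$ and $h_{j+1}\ge\theta h_j$, and $D_k(h)$ is nonincreasing in $h$. By induction, $D_{jd}(h_j)\le\eta h_j/2$ for all $j$. Hence $|\bv_k|\le2h_j$ for $k\ge jd$, which is \eqref{eq:iss}.
\end{proof}

\section{Sharpness of the threshold}
We finally show that the number two cannot be increased in Theorems~\ref{thm:output} and \ref{thm:state}. Throughout this section, $w^*=0$ and $\beta=0$. A \emph{state feedback with $N$ offline samples} may evaluate $\phi$ exactly at $N$ adaptively chosen points before it sees the initial state. This covers offline experiments of total length $N$ with freely chosen inputs and initial states.

Both lower bounds use the identity
\begin{equation}\label{eq:sign}
|c+h\sigma|=\max\{|c|,h\}+h\sigma\sat(c/h),\qquad c\in\mathbb{R},\ h>0,\ \sigma\in\{-1,1\}.
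\end{equation}
It shows that a random perturbation $\pm h$ creates an expected distance of at least $h$ from any earlier value, whatever the input. The perturbations themselves differ by at most $2h$.

\begin{theorem}\label{thm:slow}
Let $K>2$ and $\varepsilon^*>0$, let the relative degrees be arbitrary, and let the integers $T\ge1$ and $N\ge0$ satisfy
\begin{equation*}
T(T+N)<\exp\Big(\frac n2\Big(1-\frac2K\Big)^2\Big).
\end{equation*}
For every state feedback with $N$ offline samples, there are a function $\phi(\Xi)$ satisfying Assumptions~\ref{as:lip} and \ref{as:bdd} and an initial state with $|\Xi_0|=\varepsilon^*$ such that $\norm{\Xi_k}\ge2\varepsilon^*/K$ for all $k\in\mathbb{Z}_{[0,T-1]}$.
\end{theorem}
\begin{proof}
Answer every offline query by zero, and let $Z$ consist of the queried points and the origin. Let $\sigma_{i,k}$ be independent uniform signs. Generate a sequence of states by
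\begin{equation*}
v_{i,k}=u_{i,k}+\varepsilon^*\sigma_{i,k},\qquad k\ge-d_i,
\end{equation*}
where $u_{i,k}=0$ for $k<0$, and where $\bu_k$ is the response of the feedback to $\Xi_0,\dots,\Xi_k$ for $k\ge0$.

Fix $k<T$, and let $z$ be a point of $Z$ or a state $\Xi_s$ with $0\le s<k$. Each entry of $\Xi_k-z$ has the form $c+\varepsilon^*\sigma_{i,k-l}$, where $c$ depends only on signs with time index less than $k-l$. Order the $n$ entries by time and then by $i$. By \eqref{eq:sign},
\begin{equation*}
\norm{\Xi_k-z}\ge\varepsilon^*(1+S_n/n),
\end{equation*}
where $S_n$ is the last value of a martingale as in (F2). Hence $\norm{\Xi_k-z}<2\varepsilon^*/K$ has probability at most $\exp(-\frac n2(1-2/K)^2)$. There are at most $T(T-1)/2+T(N+1)\le T(T+N)$ choices of $(k,z)$. Consequently, for some signs, all these distances are at least $2\varepsilon^*/K$.

Fix such signs. Set $\phi_i=0$ on $Z$ and $\phi_i(\Xi_k)=\varepsilon^*\sigma_{i,k}$ for $0\le k<T$. These data are $K$-Lipschitz, and (F1) extends them to an admissible $\phi$. This function reproduces the offline answers and the generated states. The claim follows because $0\in Z$.
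\end{proof}

If $\phi$ may be unbounded, the amplitude of the perturbation can grow and the construction can continue forever. The amplitude must then also react to large inputs, since otherwise the controller could explore distant regions in advance.

\begin{theorem}\label{thm:unstable}
Let $m=1$, $n\ge5$ and $K\big(1-27\sqrt{(\ln n)/n}\big)\ge2$ with $K>0$. For every state feedback with finitely many offline samples, there are a function $\phi(\Xi)$ satisfying Assumption~\ref{as:lip} and an initial state for which $\norm{\Xi_k}$ grows at least exponentially.
\end{theorem}
\begin{proof}
Let $\gamma\coloneqq9\sqrt{(\ln n)/n}$, so that $\gamma<1/3$ and $K(1-3\gamma)\ge2$. Answer the offline queries by zero, and define $Z$ as before. Choose $h_0>0$ with $\norm{z}\le\gamma h_0$ for all $z\in Z$.

Let $c_t\coloneqq0$ for $0\le t<n$. For $t\ge n$, let $c_t\coloneqq u_{t-n}$, which the feedback computes from $y_0,\dots,y_{t-1}$. For signs $\sigma_t$ to be chosen, define
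\begin{equation*}
y_t=c_t+h_t\sigma_t,\qquad g_t\coloneqq\max\{h_t,|c_t|-B_{t-1}\},\qquad h_{t+1}\coloneqq h_t+\frac\gamma ng_t,
\end{equation*}
where $B_t\coloneqq\max_{0\le s\le t}|y_s|$ and $B_{-1}\coloneqq0$. Since $g_t\ge h_t$ and $B_t-B_{t-1}\le2g_t$,
\begin{equation}\label{eq:amp}
h_{t+1}\ge(1+\gamma/n)h_t,\qquad B_t\le\frac{2n}{\gamma}h_{t+1}.
\end{equation}
Consider the lags $\ell\in\mathbb{Z}_{[1,n^4]}\cup\{\infty\}$, with $y_{t-\ell}\coloneqq0$ if $\ell>t$. By \eqref{eq:sign},
\begin{equation}\label{eq:lag}
|y_t-y_{t-\ell}|\ge g_t+h_tb_t^\ell\sigma_t,\qquad b_t^\ell\coloneqq\sat\big((c_t-y_{t-\ell})/h_t\big).
\end{equation}
The number $b_t^\ell$ depends only on earlier signs.

We choose the signs in consecutive blocks of length $n$. Given the earlier blocks, draw the signs of the next block independently and uniformly. By (F2), the probability that for some $\ell$ a partial sum of $b_t^\ell\sigma_t$ from the start of the block exceeds $\gamma n/3$ in absolute value is at most
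\begin{equation*}
2(n^4+1)\e^{-\gamma^2n/18}=2(n^4+1)n^{-9/2}<1.
\end{equation*}
Fix signs for which this does not happen, and continue with the next block. An interval of at most $n$ times meets at most two blocks, so the sum of $b_t^\ell\sigma_t$ over it is at least $-\gamma n$. Since $h_t$ is positive and increasing, summation by parts gives
\begin{equation*}
\sum_{t=k}^{k+n-1}h_tb_t^\ell\sigma_t\ge-\gamma n\,h_{k+n}.
\end{equation*}
Let $G_k\coloneqq\frac1n\sum_{t=k}^{k+n-1}g_t$. Then $G_k\ge h_k$ and $h_{k+n}=h_k+\gamma G_k\le(1+\gamma)G_k$. With \eqref{eq:lag}, we obtain
\begin{equation}\label{eq:sep}
\frac1n\sum_{t=k}^{k+n-1}|y_t-y_{t-\ell}|\ge(1-2\gamma)h_{k+n}.
\end{equation}
The left-hand side is $\norm{\Xi_k}$ for $\ell=\infty$, and it is $\norm{\Xi_k-\Xi_{k-\ell}}$ for $\ell\le k$.

States older than $n^4$ steps are negligible. Indeed, $(1+\gamma/n)^{n^4}\ge\gamma n^3\ge2n/\gamma^2$. For $k-s>n^4$, \eqref{eq:amp} therefore gives
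\begin{equation*}
\norm{\Xi_s}\le B_{s+n-1}\le\frac{2n}{\gamma}h_{s+n}\le\gamma h_{k+n}.
\end{equation*}
The points of $Z$ also have norm at most $\gamma h_{k+n}$. Together with \eqref{eq:sep}, this shows that $\Xi_k$ has distance at least $(1-3\gamma)h_{k+n}\ge2h_{k+n}/K$ from $Z$ and from all earlier states.

Set $\phi=0$ on $Z$ and $\phi(\Xi_k)=h_{k+n}\sigma_{k+n}$ for $k\ge0$. These data are $K$-Lipschitz, so (F1) extends them to $\mathbb{R}^n$. The constructed sequence is the closed-loop trajectory for this $\phi$. By \eqref{eq:amp} and \eqref{eq:sep}, $\norm{\Xi_k}\ge(1-2\gamma)(1+\gamma/n)^kh_0$.
\end{proof}

Let $L_n^*$ be the supremum of all $L$ for which a single feedback law, computing $u_t$ from the outputs up to time $t$, keeps the trajectory of \eqref{eq:ZG} bounded for every admissible $f$, every initial condition and every bounded disturbance. By \cite{XieGuo}, $L_1^*=3/2+\sqrt2$.

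\begin{corollary}\label{cor:ZG}
For all sufficiently large $n$,
\begin{equation*}
2-\frac{66}{\sqrt n}\le nL_n^*\le\frac{2}{1-27\sqrt{(\ln n)/n}}.
\end{equation*}
In particular, $nL_n^*\to2$ as $n\to\infty$.
\end{corollary}
\begin{proof}
After a shift of the output index, \eqref{eq:ZG} is \eqref{eq:sys} under state feedback with $m=1$ and $K=nL$. Here $\phi=f-f(0)$, up to the order of the arguments, and $f(0)$ is included in the disturbance. The controller \eqref{eq:central} does not use $w^*$, so Theorem~\ref{thm:state} gives the lower bound. Theorem~\ref{thm:unstable} gives the upper bound.
\end{proof}

The factor two depends on having a bound for each partial derivative. The analysis in \cite{AlsaltiReport} uses only the Lipschitz constant $K_\Xi$ with respect to the $\infty$-norm, and its prediction error bound stays bounded in the horizon when $K_\Xi<1$. In that case, $u=0$ already keeps the trajectories of \eqref{eq:sys} bounded. Our last result shows that, for global stabilization by output feedback with only this information, the threshold tends to one as the relative degree grows.

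\begin{proposition}
Let $m=1$, $n\ge2$ and $K_\Xi\ge(15n(n+1))^{1/n}$. For every output feedback, there are an initial state and a function $\phi$ with $\phi(0)=0$ and $|\phi(\Xi)-\phi(\Xi')|\le K_\Xi|\Xi-\Xi'|$ for which the trajectory is unbounded.
\end{proposition}
\begin{proof}
Let $\phi$ depend only on the last entry of the state, so that $y_{t+1}=F(y_t)+u_{t+1-n}$ for $t\ge n-1$. We construct a continuous piecewise linear $F$ with $F(0)=0$ and slopes in $\{K',K_\Xi\}$, where $K'\coloneqq(1-1/n)K_\Xi$. Define $B_t$ as above. Call $t$ a \emph{record} if $y_t\ne0$ and $|y_t|\ge(1+1/n)B_{t-1}$. For $\Xi_0=(0,\dots,0,1)^\top$, the time $n-1$ is a record.

Suppose that $t$ is a record and that $F$ has been fixed only on $[-B_{t-1},B_{t-1}]$. This determines the trajectory up to time $t$. Assume $y_t>0$; the other case is symmetric. Let $F_1$ be the extension with slope $K'$ on both sides. Let $F_2\ge F_1$ be the extension with slope $K'$ on the left and $K_\Xi$ on the right. The two resulting values of $y_{t+1}$ differ by
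\begin{equation*}
(K_\Xi-K')(y_t-B_{t-1})\ge\frac{K_\Xi\,y_t}{n(n+1)}.
\end{equation*}
The inputs that enter $y_{t+1},\dots,y_{t+n}$ depend only on $y_0,\dots,y_t$, so they agree for the two extensions. Each further step up to time $t+n$ thus multiplies the difference by at least $K'$. Since $(1-1/n)^{n-1}\ge1/\e$, the two values of $y_{t+n}$ differ by at least
\begin{equation*}
\frac{K_\Xi^n\,y_t}{\e\,n(n+1)}>2\e\,y_t.
\end{equation*}
For one of the extensions, $B_{t+n}>\e B_t>(1+1/n)^nB_t$, so there is a record $s\in\mathbb{Z}_{[t+1,t+n]}$. Keep this extension on $[-B_{s-1},B_{s-1}]$ and repeat. The intervals exhaust $\mathbb{R}$, and the resulting trajectory is unbounded.
\end{proof}

\end{document}
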